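# A midpoint proof of the error bound characterizations for convex constrained systems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Song's primal and dual characterizations of local and global error bounds for a constrained convex set-valued system on a real Banach space, whose solution set is nonempty and closed. The approximate projection lemma, on which the earlier proofs rest, is obtained by repeatedly moving halfway to an almost nearest point. The only other tool is the Hahn–Banach separation theorem. No variational principle and no subdifferential calculus is used.

**Keywords:** error bounds, convex set-valued mapping, approximate projection, tangent cone, Banach space.

## 1. Introduction

Throughout, $X$ is a real Banach space, $Y$ is a real normed space, $C\subset X$ is closed and convex, and $S\colon X\rightrightarrows Y$ has a convex graph. We study the system

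$$M(y)=C\cap S^{-1}(y).$$

For a fixed $\bar y\in Y$, its residual is

$$r(x)=\max\{d(x,C),\,d(\bar y,S(x))\},$$

where the distance to the empty set is $+\infty$. The mapping $M$ has a *local error bound* at $(\bar y,\bar x)\in\operatorname{gr}M$ if, for some $\gamma,\delta>0$,

$$d(x,M(\bar y))\le\gamma\, r(x)\quad\text{for all }x\in B(\bar x,\delta).\tag{1}$$

It has a *global error bound* at $\bar y$ if, for some $\gamma>0$, this inequality holds on all of $X$.

For a convex inequality in $\mathbb R^n$, Lewis and Pang (1998) characterized global error bounds by directional derivatives and tangent cones. Ng and Zheng (2004) treated set-valued mappings with $C=X$. For the constrained system, Song (2007, Theorems 1 and 2) characterized both properties by normal cones and coderivatives, and also by tangent cones and two kinds of derivatives. Several of these equivalences were found independently by Zheng and Ng (2007) for mappings with closed graph. For such mappings, Huang and Wei (2016) later proved the tangent cone characterization by primal arguments.

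The proofs of Song and of Huang and Wei quote their hardest step, an approximate projection lemma which substitutes for the existence of nearest points. Song takes it from Song (2006) and Ng and Yang (2002), and Huang and Wei from Wei, Yao and Zheng (2014). A nonconvex version is in Li, Ng and Zheng (2007). The proofs of this lemma known to us go through the method of Bishop and Phelps (1963) or the variational principle of Ekeland (1974). To reach the dual condition, Song and Huang–Wei also use the subdifferential sum rule and the subdifferential of the distance function, and Song uses a formula for marginal functions.

In this paper we prove Song's two theorems in full without these tools. The theorems themselves are not new. The new ingredient, which we have not found in the literature, is the proof of the projection lemma. We move from the given point halfway to an almost nearest point of the set, and repeat. The distance to the set is almost exactly halved at each step, so the iterates converge, and their limit is the required point. The rest of the proof consists of a rescaling and one separation lemma.

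## 2. Notations and basic results

We write $B_{X^*}$ and $B_{Y^*}$ for the closed dual unit balls, $B(x,\delta)$ for a closed ball, and $\operatorname{bd}$ for the boundary. For a convex set $K$ and $u\in K$, put

$$\operatorname{cone}(K-u)=\{s(v-u)\mid s\ge0,\ v\in K\},\qquad T_K(u)=\overline{\operatorname{cone}}(K-u).$$

The normal cone is $N_K(u)=T_K(u)^0$, where $T^0$ denotes the set of continuous linear functionals that are nonpositive on $T$. For $K\subset X$ and $\sigma\in(0,1)$, let $\mathcal N^1_K(u,\sigma)$ be the set of unit vectors $h$ such that $\langle x^*,h\rangle\ge\sigma$ for some $x^*\in N_K(u)$ with $\|x^*\|=1$.

For $u\in M(\bar y)$, the two derivatives and the coderivative of $S$ are

$$
\begin{aligned}
DS(u,\bar y)(h)&=\{y\mid (h,y)\in T_{\operatorname{gr}S}(u,\bar y)\},\\
\hat DS(u,\bar y)(h)&=\Big\{y\ \Big|\ \lim_{t\downarrow0}d\Big(y,\frac{S(u+th)-\bar y}{t}\Big)=0\Big\},\\
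D^*S(u,\bar y)(y^*)&=\{x^*\mid (x^*,-y^*)\in N_{\operatorname{gr}S}(u,\bar y)\}.
\end{aligned}
$$

The two linearizations of the residual are

$$
\begin{aligned}
\rho_u(h)&=\max\{d(h,T_C(u)),\ d(0,DS(u,\bar y)(h))\},\\
\hat\rho_u(h)&=\max\{d(h,T_C(u)),\ d(0,\hat DS(u,\bar y)(h))\}.
\end{aligned}
$$

Both are positively homogeneous, and

$$\rho_u\le\hat\rho_u,\qquad \hat\rho_u(x-u)\le r(x)\quad\text{for all }x\in X.\tag{2}$$

The first inequality holds because $\hat DS\subset DS$. The second holds because $C-u\subset T_C(u)$ and $S(x)-\bar y\subset\hat DS(u,\bar y)(x-u)$. For the latter inclusion, note that $y\in S(x)$ gives $\bar y+t(y-\bar y)\in S(u+t(x-u))$ for $0<t\le1$.

We now prove the approximate projection lemma.

**LEMMA 1** *Let $K$ be a nonempty closed convex subset of the Banach space $X$, let $x\notin K$, and let $0<\sigma<1$. Then some $u\in\operatorname{bd}K$ satisfies*

$$\sigma\|x-u\|\le d(x-u,T_K(u)).$$

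*Proof.* Put $\alpha_0=d(x,K)>0$ and take $\varepsilon>0$ with $\sigma(\alpha_0+\varepsilon)\le\alpha_0-\varepsilon$. Start from $x_0=x$. Given $x_n$, put $\alpha_n=2^nd(x_n,K)$, choose $p_n\in K$ with

$$2^n\|x_n-p_n\|\le\alpha_n+2^{-n-1}\varepsilon,$$

and let $x_{n+1}=\frac12(x_n+p_n)$. Since $d(\cdot,K)$ is convex and $1$-Lipschitz,

$$\alpha_n\ \ge\ \alpha_{n+1}\ \ge\ 2\alpha_n-2^n\|x_n-p_n\|\ \ge\ \alpha_n-2^{-n-1}\varepsilon .$$

Hence $\alpha_0-\varepsilon\le\alpha_n\le\alpha_0$ and $\|x_{n+1}-x_n\|\le2^{-n-1}(\alpha_0+\varepsilon)$. So $(x_n)$ converges to a point $u$ with $\|x-u\|\le\alpha_0+\varepsilon$.

For $n\ge1$ we have $x_n=2^{-n}x+(1-2^{-n})q_n$, where $q_n\in K$ is a convex combination of $p_0,\dots,p_{n-1}$. Thus $q_n\to u$ and $u\in K$. Let $v\in K$ and $s\ge0$. Once $2^n\ge s$, the point $z_n=q_n+2^{-n}s(v-q_n)$ lies in $K$, and so

$$\alpha_0-\varepsilon\ \le\ 2^n\|x_n-z_n\|\ =\ \|x-q_n-s(v-q_n)\|\ \longrightarrow\ \|x-u-s(v-u)\|.$$

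Therefore $d(x-u,T_K(u))\ge\alpha_0-\varepsilon\ge\sigma\|x-u\|>0$. In particular $T_K(u)\ne X$, so $u\in\operatorname{bd}K$. ■

**REMARK 1** Summing approximate corrections as a geometric series is familiar from the open mapping theorem and from Graves (1950). The last limit is the usual argument for the lower semicontinuity of the tangent cones of a convex set; see Aubin and Frankowska (1990). In a related direction, Domínguez Corella and Villegas-Acuña (2026) obtain Ekeland points of convex functions from a single proximal step, assuming that a proximal point exists. In Lemma 1 no minimum has to be attained.

The second lemma is a classical form of the Hahn–Banach theorem, a special case of the theorem of Mazur and Orlicz (1953).

**LEMMA 2** *Let $E$ be a real normed space, and let $G\subset E\times\mathbb R$ be a nonempty convex set with $s\le\|e\|$ for all $(e,s)\in G$. Then some $e^*\in B_{E^*}$ satisfies $s\le\langle e^*,e\rangle$ for all $(e,s)\in G$.*

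*Proof.* The set $G$ misses the open convex cone $U=\{(e,s)\mid s>\|e\|\}$. By separation, some continuous linear functional is positive on $U$ and nonpositive on $G$. Since $(0,1)\in U$, we may take it of the form $s-\langle e^*,e\rangle$. Positivity on $U$ gives $\|e^*\|\le1$. ■

Lemma 2 gives the standard formula, for a convex set $K\subset X$, $u\in K$ and $h\in X$,

$$d(h,T_K(u))=\max\{\langle x^*,h\rangle\mid x^*\in B_{X^*}\cap N_K(u)\}.\tag{3}$$

Indeed, each such $x^*$ satisfies $\langle x^*,h\rangle\le\langle x^*,h-w\rangle\le\|h-w\|$ for $w\in T_K(u)$. Conversely, Lemma 2 yields $x^*\in B_{X^*}$ with $d(h,T_K(u))\le\langle x^*,h-w\rangle$ for all $w\in T_K(u)$. As $T_K(u)$ is a cone, $x^*\in N_K(u)$, and we take $w=0$. It follows from (3) that

$$\mathcal N^1_K(u,\sigma)=\{h\in X\mid \|h\|=1,\ d(h,T_K(u))\ge\sigma\}.\tag{4}$$

## 3. Main results

We begin with local error bounds. We assume that $M(\bar y)$ is closed. This holds under the hypothesis of Song (2007) that $S^{-1}(\bar y)$ is closed.

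**THEOREM 1** *Let $X,Y,C,S$ be as in Section 1, let $(\bar y,\bar x)\in\operatorname{gr}M$, and suppose that $K=M(\bar y)$ is closed. The following statements are equivalent:*

(i) *$M$ has a local error bound at $(\bar y,\bar x)$;*

(ii) *for some $\gamma,\delta>0$ and all $u\in B(\bar x,\delta)\cap\operatorname{bd}K$,*

$$B_{X^*}\cap N_K(u)\subset\gamma\big[B_{X^*}\cap N_C(u)+D^*S(u,\bar y)(B_{Y^*})\big];\tag{5}$$

(iii) *for some $\gamma,\delta>0$ and all $u\in B(\bar x,\delta)\cap\operatorname{bd}K$,*

$$d(h,T_K(u))\le\gamma\rho_u(h)\quad\text{for all }h\in X;\tag{6}$$

(iii)′ *statement (iii) holds with $\hat\rho_u$ in place of $\rho_u$;*

(iv) *for some $\sigma\in(0,1)$, some $\eta,\delta>0$ and all $u\in B(\bar x,\delta)\cap\operatorname{bd}K$,*

$$\eta\le\rho_u(h)\quad\text{for all }h\in\mathcal N^1_K(u,\sigma);$$

(iv)′ *statement (iv) holds with $\hat\rho_u$ in place of $\rho_u$.*

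*Proof.* (i) ⇒ (iii). Suppose that (1) holds on $B(\bar x,2\delta)$, and let $u\in B(\bar x,\delta)\cap\operatorname{bd}K$. Take $(h,y)\in\operatorname{cone}(\operatorname{gr}S-(u,\bar y))$ and $w\in\operatorname{cone}(C-u)$. For small $t>0$ we have $\bar y+ty\in S(u+th)$, $u+tw\in C$ and $u+th\in B(\bar x,2\delta)$. Since $K-u\subset T_K(u)$,

$$t\,d(h,T_K(u))\le d(u+th,K)\le\gamma\,r(u+th)\le\gamma t\max\{\|h-w\|,\|y\|\}.$$

Dividing by $t$ and passing to the closures of the two cones, we get

$$d(h,T_K(u))\le\gamma\max\{\|h-w\|,\|y\|\}\quad\text{for all }(h,y)\in T_{\operatorname{gr}S}(u,\bar y),\ w\in T_C(u).\tag{7}$$

By the definition of $\rho_u$, (7) is equivalent to (6).

(iii) ⇒ (ii). Fix $u$ satisfying (6), and let $x^*\in B_{X^*}\cap N_K(u)$. Give $E=X\times Y$ the maximum norm. By (3) and (7), Lemma 2 applies to the set of pairs $\big((h-w,y),\langle x^*/\gamma,h\rangle\big)$, with $h,y,w$ as in (7). It yields $x_1^*\in B_{X^*}$ and $y^*\in B_{Y^*}$ such that, for all these $h,y,w$,

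$$\langle x^*/\gamma,h\rangle\le\langle x_1^*,h-w\rangle+\langle y^*,y\rangle .$$

The choice $(h,y)=(0,0)$ gives $x_1^*\in N_C(u)$. The choice $w=0$ gives $x^*/\gamma-x_1^*\in D^*S(u,\bar y)(y^*)$. This proves (5).

(ii) ⇒ (iii). Fix $u$ satisfying (5), and let $h\in X$. Write a maximizer in (3) as $\gamma(x_1^*+x_2^*)$, according to (5). Then $\langle x_1^*,h\rangle\le d(h,T_C(u))$ by (3), and $\langle x_2^*,h\rangle\le\|y\|$ for every $y\in DS(u,\bar y)(h)$. So (6) holds with $2\gamma$ in place of $\gamma$.

(iii) ⇒ (iii)′ and (iv) ⇒ (iv)′ follow from $\rho_u\le\hat\rho_u$.

(iii) ⇒ (iv) and (iii)′ ⇒ (iv)′ follow from (4), with any $\sigma\in(0,1)$ and $\eta=\sigma/\gamma$.

(iv)′ ⇒ (i). Let $x\in B(\bar x,\sigma\delta/2)\setminus K$, and take $u\in\operatorname{bd}K$ from Lemma 1. Then

$$\sigma\|x-u\|\le d(x-u,T_K(u))\le\|x-\bar x\|\le\sigma\delta/2,$$

so $u\in B(\bar x,\delta)$. By (4), $(x-u)/\|x-u\|\in\mathcal N^1_K(u,\sigma)$. Now (iv)′ and (2) give

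$$\eta\,d(x,K)\le\eta\|x-u\|\le\hat\rho_u(x-u)\le r(x).\qquad■$$

**REMARK 2** The order (i) ⇒ (iii) ⇔ (ii), and the rescaling in the first implication, appear in Huang and Wei (2016). They derive (ii) from the sum rule, for which we substitute Lemma 2. The implication (ii) ⇒ (iii) and the passage from Lemma 1 to (i) follow Song (2007).

The same proof covers global error bounds. We write $\operatorname{rec}K=\{c\mid K+tc\subset K\text{ for all }t>0\}$ for the recession cone of $K$.

**THEOREM 2** *Let $X,Y,C,S$ be as in Section 1, and suppose that $K=M(\bar y)$ is nonempty and closed. Each of the statements* (ii), (iii), (iii)′, (iv), (iv)′ *of Theorem 1, with $B(\bar x,\delta)$ replaced by $X$, is equivalent to the existence of a global error bound for $M$ at $\bar y$.*

*If, in addition, $K=A+\operatorname{rec}K$ for a convex set $A\subset K$, then each of the following is also equivalent to it:*

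(ii)\* *for some $\gamma>0$ and all $u\in A\cap\operatorname{bd}K$,*

$$B_{X^*}\cap N_A(u)\cap(\operatorname{rec}K)^0\subset\gamma\big[B_{X^*}\cap N_C(u)+D^*S(u,\bar y)(B_{Y^*})\big];$$

(iii)\* *for some $\gamma>0$, (6) holds for all $u\in A\cap\operatorname{bd}K$;*

(iii)\*′ *statement* (iii)\* *holds with $\hat\rho_u$ in place of $\rho_u$.*

*Proof.* For the first assertion, read the proof of Theorem 1 with any $\bar x\in K$ and $\delta=+\infty$.

Suppose that $K=A+\operatorname{rec}K$. For $u\in A$ we have $K-u=(A-u)+\operatorname{rec}K$, and both summands contain $0$. Hence $N_K(u)=N_A(u)\cap(\operatorname{rec}K)^0$, and (ii)\* is just (5) on $A\cap\operatorname{bd}K$. The passage from (5) to (6) was made at a fixed $u$. Therefore (ii) ⇒ (ii)\* ⇒ (iii)\* ⇒ (iii)\*′.

Assume (iii)\*′. Let $x\notin K$ and $0<\sigma<1$, and take $u$ from Lemma 1. As in Song (2007), write $u=a+c$ with $a\in A$ and $c\in\operatorname{rec}K$. Since $u\pm c\in K$, the convex cone $T_K(u)$ contains $\pm c$. It therefore contains $K-a=(K-u)+c$, hence $T_K(a)$, and hence $T_K(a)-c$. Consequently,

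$$0<\sigma\,d(x,K)\le d(x-u,T_K(u))\le d(x-u,T_K(a)-c)=d(x-a,T_K(a)).$$

In particular $a\in\operatorname{bd}K$. By (iii)\*′ and (2), the last term is at most $\gamma\hat\rho_a(x-a)\le\gamma r(x)$. Letting $\sigma\to1$ gives the global error bound. ■

## 4. Applications to convex inequalities

Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be proper and convex, and take $S(x)=[f(x),\infty)$ and $\bar y=0$. Then $r(x)=\max\{f(x),d(x,C)\}$. If $u\in C$ and $f(u)=0$, the quotient $f(u+th)/t$ decreases to the directional derivative $f'(u,h)$ as $t\downarrow0$. Thus $\hat DS(u,0)(h)=\{y\in\mathbb R\mid y\ge f'(u,h)\}$, and

$$\hat\rho_u(h)=\max\{f'(u,h),\,d(h,T_C(u))\}.$$

Statement (iii)′ in Theorem 2 now gives the following criterion of Lewis–Pang type; compare Song (2007, Theorem 4).

**COROLLARY 1** *Suppose that $K=\{x\in C\mid f(x)\le0\}$ is nonempty and closed, and that $\operatorname{bd}K\subset f^{-1}(0)$. The following statements are equivalent:*

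(i) *for some $\gamma>0$, $d(x,K)\le\gamma\max\{f(x),d(x,C)\}$ for all $x\in X$;*

(ii) *for some $\gamma>0$, $d(h,T_K(u))\le\gamma\max\{f'(u,h),d(h,T_C(u))\}$ for all $u\in\operatorname{bd}K$ and $h\in X$.*

**REMARK 3** Let $K\subset X$ be closed and convex, let $\bar x\in\operatorname{bd}K$, and take $C=X$ and $f=d(\cdot,K)^2$. There is no local error bound at $(0,\bar x)$, so statement (iv) of Theorem 1 fails. Hence every ball around $\bar x$ contains a point $u\in K$ with $N_K(u)\ne\{0\}$. This is the theorem of Bishop and Phelps (1963) on the density of support points. Any proof of Theorem 1 therefore proves that theorem or relies on it. Here that work is done by Lemma 1.
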